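\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{array}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Nonlinear Secretive Coded Caching from PDAs: Polylogarithmic Overhead with Files of $K^{\eps}$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secretive coded caching, each of $K$ users must recover one of $N$ files and learn nothing about the others. Placement Delivery Arrays (PDAs) reduce the file size that such a system needs, but linear coding can only go so far: even for two files, a linear scheme with memory and rate polylogarithmic in $K$ needs files of $K^{1/2-o(1)}$ bits. We show that nonlinear schemes escape this limit. For every fixed $\eps>0$ and every $N$, we construct a zero-error, perfectly secretive scheme for files of $K^{\eps}$ bits, with rate $(\log K)^{O(1)}$ and caches of $N(\log K)^{O(1)}$ files, the exponents depending only on $\eps$. Even with unlimited file size, neither this rate nor the memory needed for it can be improved by more than a polylogarithmic factor. The scheme comes from a general transformation that combines an arbitrary PDA with matching vectors, and the same transformation gives a tradeoff for all smaller file sizes. The results are asymptotic in $K$ and use caches larger than the library. As a consequence, every predicate on $\kappa$-bit inputs has a perfect protocol for conditional disclosure of secrets that sends $\kappa^{O(1)}$ bits per secret bit once the secret has $2^{\eps\kappa}$ bits.
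\end{abstract}

\section{Introduction}
\label{sec1}
In the coded caching problem of Maddah-Ali and Niesen \cite{MN}, a server holding $N$ files of $B$ bits is connected to $K$ users by a shared link. It first fills each user's cache with $MB$ bits. Each user then asks for a file, and the server answers all the requests with one broadcast of $RB$ bits. Ravindrakumar et al.\ \cite{RPKP} added the requirement that a user learn nothing about the files it did not ask for. This is \emph{secretive coded caching}. A cache can now hold only masked data, and so the problem remains nontrivial when caches are much larger than the library. The rate is always at least $1$, and it reaches $1$ only at $M=(N-1)(K-1)$ \cite{FLK1}.

When files may be arbitrarily long, the problem is well understood. The scheme of \cite{RPKP} is within a constant factor of optimal for $N\geq K$, and the exact tradeoff is known for three users \cite{FLK2}. Extensions cover colluding users \cite{MaShao} and shared caches \cite{MRshared,PNR}. Our subject is how long the files have to be. We say that a scheme has \emph{overhead} $\Lambda$ if
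\begin{align}\label{overhead}
M\leq \Lambda N \quad\text{and}\quad R\leq\Lambda .
\end{align}
For even $K$, the scheme of \cite{RPKP} achieves overhead $2$, but it splits each file into $\binom{K-1}{K/2}$ pieces. We first recall how this number has been reduced.

\subsection{The Meel--Rajan Secretive Coded Caching Scheme}
\label{sec1A}
Meel and Rajan \cite{MR} turned every $(K,F,Z,S)$ Placement Delivery Array (PDA) \cite{YCTC} into a linear secretive scheme with
\begin{align}\label{mr}
M=\frac{NZ}{F-Z}+1,\qquad R=\frac{S}{F-Z},
\end{align}
whose \emph{subpacketization}, the number of pieces per file, is $F-Z$. Progress on PDAs thus carries over to the secretive setting. The PDAs of \cite{SZG} give constant overhead with subexponential subpacketization, and the induced-matching graphs of Fischer et al.\ \cite{Fischer}, read as PDAs, lower this to $K^{O(\log\log K)}$. The construction of \cite{STD}, which rests on \cite{AMS}, gives overhead $K^{\eps}$ with subpacketization at most $K$.

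\emph{Subpacketization problem:} No choice of PDA can go far below $K$. An integer appears at most once in a row, so $K(F-Z)\leq FS$, and \eqref{mr} gives
\begin{align}\label{pdalimit}
F-Z\geq \frac{K}{R\,\big(1+(M-1)/N\big)}\geq\frac{K}{\Lambda(1+\Lambda)} .
\end{align}
Arbitrary linear schemes meet a similar limit, near $\sqrt{K}$ when $N$ is fixed (Theorem \ref{linear}). This limit is caused by secrecy alone, since without secrecy the server could broadcast all $N$ files.

A way around linear lower bounds is known for a related cryptographic task, the \emph{conditional disclosure of secrets} (CDS) \cite{GIKM}. Liu, Vaikuntanathan and Wee \cite{LVW}, building on \cite{DG}, used matching vectors to obtain a nonlinear CDS protocol for $K$ possible inputs that sends $2^{O(\sqrt{\log K\log\log K})}$ bits per secret bit. This is still the best classical bound for one-bit secrets \cite{May}. Its cost per bit is far more than polylogarithmic in $K$, and repeating the protocol for a longer secret does not reduce it. The amortized protocols of \cite{AARV} and \cite{AA} send $O(\log K)$ and $O(1)$ bits per secret bit, respectively, but they are linear and need secrets of length exponential in $K$.

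We show that a PDA can be used to amortize the nonlinear protocol. Many copies of the protocol are made to share their cached symbols and also their broadcast symbols. The PDA that arranges this has far fewer columns than there are users, which is why short files suffice.

\subsection{Contributions}
\label{sec1B}
All our schemes have zero error and perfect secrecy, and work for every $N\geq 2$.
\begin{itemize}
\item We transform any PDA into a nonlinear secretive scheme. For an integer parameter $s$, the number of users is roughly the $s^2$-th power of the number of columns, while the file size need only be the $6s$-th power of the number of rows (Theorem \ref{transform}).
\item We obtain overhead $(\log K)^{O(1/\eps^3)}$ for files of $K^{\eps}$ bits. For every $2\leq B\leq K$ we obtain an overhead with
\begin{align*}
\log\Lambda\cdot\log B=O\big(\log K\,(\log\log K)^2\big)
\end{align*}
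(Theorem \ref{main}). For linear schemes with fixed $N$, the \emph{sum} $\log\Lambda+\log B$ must already be of order $\log K$.
\item For $N\leq K^{1-\Omega(1)}$, our files are shorter by a polynomial factor than those of any linear scheme with polylogarithmic overhead (Corollary \ref{separation}). By \eqref{pdalimit}, they are shorter by such a factor than those of the schemes \eqref{mr} with polylogarithmic overhead, for every $N$.
\item We obtain CDS protocols for every predicate on $\kappa$-bit inputs with polynomial cost per secret bit, for secrets of $2^{\eps\kappa}$ bits (Corollary \ref{cds}).
\end{itemize}
Our schemes have $M>N$, and the constants in the exponents are large. We make no claim about $M<N$ or about small systems.

Section \ref{sec2} collects the ingredients and Section \ref{sec3} defines the model. Section \ref{sec4} states the results, and Section \ref{sec5} constructs the scheme. Section \ref{sec6} compares it with linear schemes, and Section \ref{sec7} concludes.

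\emph{Notation:} We write $[a]=\{1,\ldots,a\}$, and $\log$ is to base $2$. The indicator of a statement is $\ind{\cdot}$, and $\mathbf{e}_x$ is the unit vector indexed by $x$. The standard bilinear form is $\ip{\cdot}{\cdot}$.

\section{Background and Preliminaries}
\label{sec2}
The three lemmas of this section are variants of known constructions. We prove them in the forms that we need.

\subsection{Placement Delivery Array (PDA)}
\label{sec2A}
\begin{defn}[PDA \cite{YCTC}]
A $(K_0,F,Z,S)$ PDA, where $0\leq Z<F$, is an $F\times K_0$ array $(p_{y,t})$ with entries in $[S]\cup\{*\}$ such that:
\begin{enumerate}[C1.]
\item Every column contains exactly $Z$ stars.
\item Every element of $[S]$ is used.
\item If two different cells $(y,t)$ and $(y',t')$ hold the same integer, then $y\neq y'$, $t\neq t'$ and $p_{y',t}=p_{y,t'}=*$.
\end{enumerate}
We call $\delta=1-Z/F$ the \emph{density} of the PDA.
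\end{defn}

We write $K_0$ for the number of columns because the columns will not be the users. Below, rows, columns and entries are labelled by vectors. Numbering the entries that occur then gives C2.

The first family uses the convexity idea of Behrend \cite{Behrend}, in the manner of Ruzsa and Szemer\'edi \cite{RS}.

\begin{lem}\label{behrend}
For every integer $h\geq2$ there is a PDA with $K_0=h^h$, $F=h^{3h+3}$, $\delta=h^{-3}$ and $S\leq F$.
\end{lem}
\begin{IEEEproof}
Work modulo $h^3$. The rows are the pairs $(y,y_0)\in\mathbb{Z}_{h^3}^h\times\mathbb{Z}_{h^3}$, and the columns are the vectors $g\in\{0,\ldots,h-1\}^h$. A cell holds $(y+g,\,y_0+\|g\|^2)$ if $y_0=2\ip{g}{y}$, and a star otherwise. This gives C1 and the stated parameters.

Suppose that two different cells, indexed by $(y,y_0),g$ and by $(y',y_0'),g'$, hold the same non-star entry. Given the entry, the row and the column determine each other, so the cells differ in both. Substituting $y'=y+g-g'$ and $y_0'=y_0+\|g\|^2-\|g'\|^2$ gives
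\begin{align*}
y_0'-2\ip{g}{y'}=-\|g-g'\|^2 .
\end{align*}
This is nonzero modulo $h^3$, because $0<\|g-g'\|^2<h^3$. So row $(y',y_0')$ has a star in column $g$, and C3 follows by symmetry.
\end{IEEEproof}

The second family has density close to $1$. It combines the nearly orthogonal directions of \cite{Fischer} with the Euclidean geometry of \cite{AMS}.

\begin{lem}\label{ball}
For all positive integers $h$ and $\tau$ there is a PDA with $K_0\geq2^{h/6}$, $F\leq(3h^2)^h$, $\delta\geq1-2e^{-\tau^2/2}$ and $S\leq e^{20\tau^2}F$.
\end{lem}
\begin{IEEEproof}
By Hoeffding's inequality, at most a fraction $e^{-h/8}$ of $\{\pm1\}^h$ has inner product larger than $h/2$ with a given sign vector. We can therefore greedily choose at least $e^{h/8}\geq2^{h/6}$ sign vectors with pairwise inner products at most $h/2$. These are the columns. The rows are the $y\in\mathbb{Z}^h$ with $\|y\|\leq h^2$. The cell $(y,g)$ holds $y+5\tau hg$ if $|\ip{g}{y}|\leq\tau h^2$, and a star otherwise.

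The set of rows is invariant under changes of sign of the coordinates, which gives C1. Conditioning on $|y_1|,\ldots,|y_h|$ and applying Hoeffding's inequality to the signs gives $Z/F\leq2e^{-\tau^2/2}$. The row $y=0$ has no star, so $Z<F$.

Different cells $(y,g)$ and $(y',g')$ with the same non-star entry differ in both row and column, and
\begin{align*}
\ip{g}{y'}=\ip{g}{y}+5\tau h\big(h-\ip{g}{g'}\big)\geq\tfrac32\tau h^2 .
\end{align*}
So $(y',g)$ holds a star, and C3 follows by symmetry.

Clearly $F\leq(2h^2+1)^h\leq(3h^2)^h$. Every entry has squared norm at most $h^4+10\tau^2h^3+25\tau^2h^3$. The number of integer points in a ball of radius $\varrho\geq\sqrt h/2$ lies between the volumes of the balls of radii $\varrho-\sqrt h/2$ and $\varrho+\sqrt h/2$. Hence
\begin{align*}
\frac SF&\leq\Big(1+\frac{35\tau^2}{h}\Big)^{h/2}\bigg(\frac{h^2+\sqrt h/2}{h^2-\sqrt h/2}\bigg)^h\\
&\leq e^{35\tau^2/2}\,(1+2/h)^h\leq e^{20\tau^2}.
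\end{align*}
\end{IEEEproof}

\subsection{Matching Vectors}
\label{sec2B}
The next lemma is the representation of OR modulo $6$ due to Barrington, Beigel and Rudich \cite{BBR}, as used by Grolmusz \cite{Grolmusz} to construct matching vectors. It tests two words of length $s^2$ for equality by sums whose terms read only $3s$ letters each.

For a word $k\in[K_0]^w$ and a sequence of positions $I=(i_1,\ldots,i_r)\in[w]^r$, let $k_I=(k_{i_1},\ldots,k_{i_r})$.

\begin{lem}\label{mv}
Let $s\geq1$ be an integer, $w=s^2$ and $r=3s$. For $q\in\{2,3\}$ and $I\in[w]^r$ there are functions $\phi_{q,I}:[K_0]^r\times[K_0]^w\to\F_q$ such that the sums
\begin{align}\label{Phi}
\Phi_q(k,j)=\sum_{I\in[w]^r}\phi_{q,I}(k_I,j)
\end{align}
have the following properties. For every word $k$ we have $\Phi_2(k,k)=1$ and $\Phi_3(k,k)=1$. For $j\neq k$, at least one of $\Phi_2(k,j)$ and $\Phi_3(k,j)$ is zero.
\end{lem}
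\begin{IEEEproof}
Let $m_q$ be the least power of $q$ larger than $s$, so that $m_q\leq3s$. Define, in $\F_q$,
\begin{align*}
\Phi_q(k,j)=\sum_{J\subseteq[w],\ |J|<m_q}(-1)^{|J|}\prod_{i\in J}\ind{k_i\neq j_i}.
\end{align*}
Assign each set $J$ to one sequence $I$ that contains all its elements. Collecting terms gives the form \eqref{Phi}.

If $k$ and $j$ are at Hamming distance $D$, then $\Phi_q(k,j)$ is the sum of the coefficients of degree less than $m_q$ in $(1-x)^D$. Since $(1-x)^{m_q}=1-x^{m_q}$ over $\F_q$, these are exactly the coefficients of $(1-x)^{D\bmod m_q}$. Their sum is $1$ if $m_q$ divides $D$, and $0$ otherwise. As $D\leq s^2<m_2m_3$, both $m_2$ and $m_3$ divide $D$ only when $D=0$.
\end{IEEEproof}

\subsection{Conditional Disclosure of Secrets}
\label{sec2C}
In a CDS protocol \cite{GIKM} for a predicate $P$, Alice holds $x$ and Bob holds $k$. They both know a secret, and they share a random string. Each sends one message to a referee who knows $x$ and $k$ but not the random string. The protocol is \emph{perfect} if the messages determine the secret when $P(x,k)=1$, and their joint distribution does not depend on the secret when $P(x,k)=0$.

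\section{System Model}
\label{sec3}
The server holds $N\geq2$ independent files $W^1,\ldots,W^N$, each uniform on $\{0,1\}^B$, and it has private randomness. Before the demands are known, it privately gives user $k$ a cache $Z_k$ of at most $MB$ bits. Once the demand vector $\mathbf d=(d_1,\ldots,d_K)\in[N]^K$ is announced, it broadcasts a message $X_{\mathbf d}$ of at most $RB$ bits. The scheme is \emph{secretive} if, for all $\mathbf d$ and $k$,
\begin{align}
H(W^{d_k}\mid Z_k,X_{\mathbf d})&=0,\label{corr}\\
I(W^{[N]\setminus\{d_k\}};Z_k,X_{\mathbf d})&=0.\label{sec}
\end{align}
These conditions force $M\geq1$ and $R\geq1$ \cite{RPKP}. Our schemes have a property that implies \eqref{sec}:
\begin{itemize}
\item[(P)] For each $\mathbf d$ and $k$, the conditional distribution of $(Z_k,X_{\mathbf d})$ given the library depends only on $W^{d_k}$.
\end{itemize}

In a \emph{linear} scheme, each file consists of $f$ uniform symbols of a finite field $\F_q$, so that $B=f\log q$. The server's randomness is a uniform vector over $\F_q$. Caches and broadcasts are lists of at most $Mf$ and $Rf$ linear forms in the files and the randomness. The forms in the broadcast may depend on $\mathbf d$ in any way. The schemes of \cite{RPKP} and \cite{MR} are linear. We measure files in bits throughout, so nothing can be hidden in a large alphabet.

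\section{Main Result}
\label{sec4}
Our general result is the following transformation.

\begin{thm}\label{transform}
Suppose that there is a $(K_0,F,Z,S)$ PDA of density $\delta$, and let $s\geq1$ be an integer. Then for all $N\geq2$,
\begin{align*}
K\leq\tfrac12(\delta K_0)^{s^2}\quad\text{and}\quad B\geq F^{6s},
\end{align*}
there is a secretive scheme with property (P) and overhead
\begin{align}\label{Lambda}
\Lambda=4\bigg(\frac{4s^2S}{F\,\delta^{2s^2}}\bigg)^{3s}.
\end{align}
\end{thm}
\begin{IEEEproof}
The scheme is constructed and analysed in Section~\ref{sec5}.
\end{IEEEproof}

Applying it to three families of PDAs gives the main theorem.

\begin{thm}\label{main}
There is an absolute constant $C$ such that, for all $N\geq2$ and $K\geq16$, each of the following overheads is achieved by a secretive scheme with property (P).
\begin{enumerate}[(a)]
\item For $0<\eps\leq1$ and $B\geq K^{\eps}$,
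\begin{align*}
\Lambda\leq(\log K)^{C/\eps^3}.
\end{align*}
\item For $B\geq2$,
\begin{align*}
\Lambda\leq(2x)^{Cx},\quad\text{where } x=1+\frac{\log K\log\log K}{\log B}.
\end{align*}
\item For $B\geq1$, $\ \Lambda\leq2^{C\sqrt{\log K\log\log K}}$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Let $\kappa=\log K\geq4$ and $\nu=\log\kappa\geq2$. All implied constants below are absolute. We begin with (c).

(c) Use the PDA with one row and $K_0=\lceil\kappa\rceil$ distinct integers, for which $F=\delta=1$ and $S=K_0$. Take $s=\lceil\sqrt{(\kappa+1)/\nu}\,\rceil$. Then $K_0^{s^2}\geq2K$, and \eqref{Lambda} gives $\log\Lambda=O(s\nu)=O(\sqrt{\kappa\nu})$.

(a) Take $s=\lceil384/\eps\rceil$. If $s^2>\kappa$, part (c) already gives $\log\Lambda=O(s\nu)$. Otherwise, let $h$ be the least integer with $h\geq6$ and $h\log h\geq4\kappa/s^2$. Minimality and $\kappa/s^2\geq1$ give $h\log h\leq16\kappa/s^2$. The PDA of Lemma \ref{behrend} satisfies
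\begin{align*}
(\delta K_0)^{s^2}&\geq h^{hs^2/2}\geq2^{2\kappa}\geq2K,\\
6s\log F&\leq24\,sh\log h\leq384\kappa/s\leq\eps\kappa .
\end{align*}
So Theorem \ref{transform} applies, with $\Lambda\leq4(4s^2h^{6s^2})^{3s}$. Since $h\leq16\kappa$, we get $\log\Lambda=O(s^3\nu)=O(\nu/\eps^3)$.

(b) First let $s$ be any integer with $1\leq s\leq\sqrt\kappa$. Use Lemma \ref{ball} with
\begin{align*}
h=\lceil6\kappa/s^2\rceil+12,\qquad \tau=\big\lceil\sqrt{2\ln(4s^2)}\,\big\rceil .
\end{align*}
Then $\delta\geq1-1/(2s^2)$, so $\delta^{s^2}\geq1/2$. Also $K_0\geq4\cdot2^{\kappa/s^2}$, so $(\delta K_0)^{s^2}\geq2K$. Since $h\leq19\kappa/s^2$, there is an absolute constant $C_1$ with
\begin{align*}
6s\log F\leq6sh\log(3h^2)\leq C_1\kappa\nu/s .
\end{align*}
Thus, whenever $\log B\geq C_1\kappa\nu/s$, Theorem \ref{transform} gives
\begin{align*}
\log\Lambda\leq2+3s\log\big(16s^2e^{20\tau^2}\big)=O(s\log(2s)).
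\end{align*}
Now take $s=\lceil C_1\kappa\nu/\log B\rceil=O(x)$. If $s\leq\sqrt\kappa$, we are done. If $s>\sqrt\kappa$, part (c) gives $\log\Lambda=O(\sqrt{\kappa\nu})=O(s\log(2s))$, and we are again done.
\end{IEEEproof}

\begin{rem}
The two ends of this tradeoff are close to earlier work. Part (c) is essentially the protocol of \cite{LVW}, run for each file, with the $N$ messages added together. The case $x=O(1)$ of part (b) also follows from \cite{Fischer} and \cite{MR}. What is new is the range between them, and in particular part (a).
\end{rem}

Longer files cannot improve the memory and rate of part (a) by much.

\begin{cor}\label{optimal}
Fix $0<\eps\leq1$, let $\Lambda=(\log K)^{C/\eps^3}$, and suppose that $K\geq\max(16,3\Lambda)$. Every secretive scheme of rate at most $\Lambda$, with any file size, has $R\geq1$ and $M\geq N/(12\Lambda)$. So the rate and memory of Theorem \ref{main}(a) exceed those of any such scheme by factors of at most $\Lambda$ and $12\Lambda^2$.
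\end{cor}
\begin{IEEEproof}
We use the cut-set argument of \cite{MN}. Let $b=\lceil2\Lambda\rceil\leq3\Lambda$. If $b>N$, the bound $M\geq1$ suffices. Otherwise, $b$ caches and $\lfloor N/b\rfloor$ suitable broadcasts determine $b\lfloor N/b\rfloor$ distinct files. Hence $bM\geq\lfloor N/b\rfloor(b-R)\geq N/4$.
\end{IEEEproof}

The next theorem adapts the counting bounds for linear CDS \cite{GKW,BFMP}. It is proved in Section \ref{sec6}.

\begin{thm}\label{linear}
Every linear secretive scheme with $N\geq2$, over any finite field, satisfies
\begin{align}\label{linbound}
RB\,\big((M+R)B+\log K+2\big)\geq K-1 .
\end{align}
\end{thm}

\begin{cor}\label{separation}
Fix $0<\gamma<1$ and let $N\leq K^{1-\gamma}$. A linear secretive scheme with overhead $K^{o(1)}$ needs $B\geq K^{\gamma/2-o(1)}$, and it needs $B\geq K^{1/2-o(1)}$ if $N$ is fixed. Nonlinear schemes achieve polylogarithmic overhead with $B=\lceil K^{\eps}\rceil$, for every fixed $\eps>0$.
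\end{cor}
\begin{IEEEproof}
Substituting \eqref{overhead} in \eqref{linbound} gives $NB^2\geq K^{1-o(1)}$. The last statement is Theorem \ref{main}(a).
\end{IEEEproof}

\begin{cor}\label{cds}
Let $0<\eps\leq1$, $\kappa\geq4$ and $B\geq2^{\eps\kappa}$. Every predicate $P$ in which Bob's input has $\kappa$ bits has a perfect CDS protocol for $B$-bit secrets with total communication at most $3\kappa^{C/\eps^3}B$ bits.
\end{cor}
\begin{IEEEproof}
Apply Theorem \ref{main}(a) with $N=2$ and one user for each of Bob's $2^\kappa$ inputs. Let $W^1$ be the secret and $W^2=0$, and use the shared string as the server's randomness. Bob sends $Z_k$. Alice sends $X_{\mathbf d}$, where $d_j=1$ if $P(x,j)=1$ and $d_j=2$ otherwise. Correctness follows from \eqref{corr}, and privacy from (P).
\end{IEEEproof}

\section{Proposed Scheme}
\label{sec5}
In a PDA, a packet meant for another user is harmless for one of two reasons. Either the user has cached it, or it is absent from every transmission that the user reads. We replace these two reasons by orthogonality relations over two different fields.

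\subsection{Two-field arrays from PDAs}
\label{sec5A}
\begin{defn}\label{tfa}
A $(K,L,E_2,E_3)$ \emph{two-field array} assigns to each of $K$ users $k$ a set $\mathcal L_k$ of $L$ labels, and to each label $\ell\in\mathcal L_k$ four vectors
\begin{align*}
u_{k,\ell},\,v_{k,\ell}\in\F_2^{E_2},\qquad c_{k,\ell},\,a_{k,\ell}\in\F_3^{E_3},
\end{align*}
subject to two conditions.
\begin{enumerate}[{A}1.]
\item For every $k$ and all $\ell,\ell'\in\mathcal L_k$, both $\ip{u_{k,\ell}}{v_{k,\ell'}}$ and $\ip{c_{k,\ell}}{a_{k,\ell'}}$ equal $\ind{\ell=\ell'}$.
\item For all $j\neq k$ and every $\ell'\in\mathcal L_j$, either $\ip{u_{k,\ell}}{v_{j,\ell'}}=0$ for all $\ell\in\mathcal L_k$, or $\ip{c_{k,\ell}}{a_{j,\ell'}}=0$ for all $\ell\in\mathcal L_k$.
\end{enumerate}
\end{defn}

A PDA is the special case in which all the vectors are unit vectors and $(L,E_2,E_3)=(F-Z,F,S)$. A matching vector family is the special case $L=1$. The overhead will be governed by $E_2/L$ and $E_3/L$. The following lemma keeps both ratios small while allowing $K$ to be much larger than $L$.

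\begin{lem}\label{key}
Suppose that there is a $(K_0,F,Z,S)$ PDA of density $\delta$. Let $w=s^2$, $r=3s$ and $\rho=\lceil\delta^wF/2\rceil$. For every $K\leq\frac12(\delta K_0)^w$ there is a two-field array with $K$ users,
\begin{align*}
L=\rho^{2r}\quad\text{and}\quad E_2=E_3=(wSF)^r .
\end{align*}
\end{lem}
\begin{IEEEproof}
\emph{Step 1: the users.} Call a row \emph{free} for a word $k\in[K_0]^w$ if it has no star in the columns $k_1,\ldots,k_w$. Let $\delta_y$ be the fraction of non-star cells in row $y$. For a uniformly random word, the expected fraction of free rows is
\begin{align*}
\frac1F\sum_{y}\delta_y^w\geq\delta^w,
\end{align*}
by convexity. Since this fraction never exceeds $1$, it is at least $\delta^w/2$ with probability at least $\delta^w/2$. So at least $\frac12(\delta K_0)^w$ words have $\rho$ or more free rows. Identify the users with $K$ distinct such words. For each user $k$, fix a set $A_k$ of exactly $\rho$ free rows.

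\emph{Step 2: overlapping copies of the matching vectors.} For $\mathbf y\in[F]^r$ and $\mathbf t\in[K_0]^r$, let
\begin{align*}
p(\mathbf y,\mathbf t)=(p_{y_1,t_1},\ldots,p_{y_r,t_r}).
\end{align*}
If $\mathbf y\in A_k^r$ and $I\in[w]^r$, then $p(\mathbf y,k_I)$ has no star. We claim that, for $\mathbf y,\mathbf y'\in A_k^r$ and any $\mathbf t$,
\begin{align}\label{isolate}
p(\mathbf y,k_I)=p(\mathbf y',\mathbf t)\ \Longrightarrow\ \mathbf y'=\mathbf y\text{ and }\mathbf t=k_I .
\end{align}
Indeed, for each $b\in[r]$, the cells $(y_b,k_{i_b})$ and $(y'_b,t_b)$ hold the same integer. If they were different cells, C3 would put a star in $(y'_b,k_{i_b})$. This is impossible, because $y'_b$ is free for $k$.

For $q\in\{2,3\}$, consider vectors over $\F_q$ with coordinates indexed by $[w]^r\times[S]^r$. For a user $k$ and $\mathbf y\in A_k^r$, define
\begin{align*}
\xi^q_{k,\mathbf y}&=\sum_{I\in[w]^r}\mathbf e_{(I,\,p(\mathbf y,k_I))},\\
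\eta^q_{k,\mathbf y}&=\sum_{I\in[w]^r}\ \sum_{\mathbf t:\,p(\mathbf y,\mathbf t)\in[S]^r}\phi_{q,I}(\mathbf t,k)\,\mathbf e_{(I,\,p(\mathbf y,\mathbf t))},
\end{align*}
where $\phi_{q,I}$ is given by Lemma \ref{mv}. Let $k$ and $j$ be users, possibly equal, and let $\mathbf y\in A_k^r$ and $\mathbf y'\in A_k^r\cap A_j^r$. By \eqref{isolate} and \eqref{Phi},
\begin{align}
\ip{\xi^q_{k,\mathbf y}}{\eta^q_{j,\mathbf y'}}
&=\sum_{I,\mathbf t}\phi_{q,I}(\mathbf t,j)\,\ind{p(\mathbf y,k_I)=p(\mathbf y',\mathbf t)}\nonumber\\
&=\ind{\mathbf y=\mathbf y'}\,\Phi_q(k,j).\label{clean}
\end{align}
When $\mathbf y'\notin A_k^r$, we have no control over this inner product.

\emph{Step 3: each field removes the uncontrolled terms of the other.} Let $\mathcal L_k=A_k^r\times A_k^r$. For $\ell=(\mathbf y,\mathbf z)\in\mathcal L_k$, define
\begin{align*}
u_{k,\ell}&=\xi^2_{k,\mathbf y}\otimes\mathbf e_{\mathbf z}, &
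v_{k,\ell}&=\eta^2_{k,\mathbf y}\otimes\mathbf e_{\mathbf z},\\
c_{k,\ell}&=\mathbf e_{\mathbf y}\otimes\xi^3_{k,\mathbf z}, &
a_{k,\ell}&=\mathbf e_{\mathbf y}\otimes\eta^3_{k,\mathbf z}.
\end{align*}
The unit vectors here have coordinates indexed by $[F]^r$, so all four vectors have length $(wSF)^r$.

Let $\ell'=(\mathbf y',\mathbf z')\in\mathcal L_j$. There are three cases.
\begin{itemize}
\item If $\mathbf z'\notin A_k^r$, then $\ip{u_{k,\ell}}{v_{j,\ell'}}=0$ for all $\ell\in\mathcal L_k$, because of the second tensor factor.
\item If $\mathbf y'\notin A_k^r$, then $\ip{c_{k,\ell}}{a_{j,\ell'}}=0$ for all $\ell\in\mathcal L_k$, because of the first tensor factor.
\item If $\mathbf y',\mathbf z'\in A_k^r$, then \eqref{clean} applies over both fields. For all $\ell\in\mathcal L_k$ it gives
\begin{align*}
\ip{u_{k,\ell}}{v_{j,\ell'}}&=\ind{\ell=\ell'}\,\Phi_2(k,j),\\
\ip{c_{k,\ell}}{a_{j,\ell'}}&=\ind{\ell=\ell'}\,\Phi_3(k,j).
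\end{align*}
\end{itemize}
If $j=k$, only the third case occurs and $\Phi_2=\Phi_3=1$. This proves A1. If $j\neq k$, one of $\Phi_2(k,j)$ and $\Phi_3(k,j)$ is zero, so A2 holds in all three cases.
\end{IEEEproof}

\subsection{Coded Caching procedure}
\label{sec5B}
Fix a $(K,L,E_2,E_3)$ two-field array, and number each user's labels by $[L]$. We first describe the scheme for files $W^n=(W^n_1,\ldots,W^n_L)\in\F_2^L$. Let $\chi:\F_2\to\F_3$ send $0$ to $0$ and $1$ to $1$. This change of field is the only nonlinear operation used.

\subsubsection{File Encoding}
The server draws $V^1,\ldots,V^N\in\F_2^{E_2}$ and $T\in\F_3^{E_3}$ uniformly, independently of one another and of the files. The \emph{share} of file $n$ for user $k$ is
\begin{align}\label{share}
Y^n_k=V^n+\sum_{\ell\in[L]}W^n_\ell\,u_{k,\ell}.
\end{align}

\subsubsection{Placement Phase}
User $k$ stores its $N$ shares and $L$ keys:
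\begin{align*}
Z_k=\Big(\big(Y^n_k\big)_{n\in[N]},\ \big(\ip{c_{k,\ell}}{T}\big)_{\ell\in[L]}\Big).
\end{align*}

\subsubsection{Delivery Phase}
For the demand vector $\mathbf d$, the server sends the single vector
\begin{align}\label{broadcast}
X_{\mathbf d}=T+\sum_{j}\sum_{\ell'\in[L]}\chi\big(\ip{v_{j,\ell'}}{V^{d_j}}\big)\,a_{j,\ell'},
\end{align}
where $j$ runs over all users. The demands need not be distinct.

\subsection{Memory and rate calculation}
\label{sec5C}
At two bits per element of $\F_3$, a cache takes $NE_2+2L$ bits and the broadcast takes $2E_3$ bits. For a file size $B\geq L$, pad each file with zeros, cut it into $\lceil B/L\rceil\leq2B/L$ blocks, and use fresh randomness for each block. Zero-error decoding and property (P) are statements about each fixed library, so they pass from the blocks to the files. This gives
\begin{align*}
M\leq\frac{2NE_2}{L}+4,\qquad R\leq\frac{4E_3}{L}.
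\end{align*}
Condition A1 forces $E_2\geq L$, and $N\geq2$, so $M\leq4NE_2/L$. The array of Lemma \ref{key} has $L\leq F^{6s}$ and
\begin{align*}
\frac{E_2}{L}=\frac{E_3}{L}=\Big(\frac{wSF}{\rho^2}\Big)^r\leq\bigg(\frac{4s^2S}{F\,\delta^{2s^2}}\bigg)^{3s}.
\end{align*}
These are the parameters of Theorem \ref{transform}.

\subsection{Proof of correctness}
\label{sec5D}
Fix a user $k$ and $\ell\in[L]$. By \eqref{share} and A1,
\begin{align*}
\ip{v_{k,\ell}}{V^{d_k}}=\ip{v_{k,\ell}}{Y^{d_k}_k}+W^{d_k}_\ell\quad\text{in }\F_2 .
\end{align*}
Next, suppose that $j\neq k$ and $\ip{c_{k,\ell}}{a_{j,\ell'}}\neq0$. By A2, $v_{j,\ell'}$ is orthogonal to all of $u_{k,1},\ldots,u_{k,L}$, and so
\begin{align*}
\ip{v_{j,\ell'}}{V^{d_j}}=\ip{v_{j,\ell'}}{Y^{d_j}_k}.
\end{align*}
Take the inner product of \eqref{broadcast} with $c_{k,\ell}$. Using A1 for the terms with $j=k$, we obtain
\begin{align}
\ip{c_{k,\ell}}{X_{\mathbf d}}={}&\ip{c_{k,\ell}}{T}+\chi\big(\ip{v_{k,\ell}}{Y^{d_k}_k}+W^{d_k}_\ell\big)\nonumber\\
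&+\sum_{j\neq k}\sum_{\ell'}\ip{c_{k,\ell}}{a_{j,\ell'}}\,\chi\big(\ip{v_{j,\ell'}}{Y^{d_j}_k}\big).\label{decode}
\end{align}
User $k$ knows every quantity in \eqref{decode} except $W^{d_k}_\ell$. Since $\chi$ is injective, it recovers this bit. Hence \eqref{corr} holds.

\subsection{Proof of secrecy}
\label{sec5E}
Fix the library, the demand vector and a user $k$. The tuple $Y_k=(Y^1_k,\ldots,Y^N_k)$ is a translate of $(V^1,\ldots,V^N)$, so it is uniform. Given $V^1,\ldots,V^N$, the broadcast is a translate of $T$, so it too is uniform. Thus the pair $(Y_k,X_{\mathbf d})$ is uniform on $\F_2^{NE_2}\times\F_3^{E_3}$, whatever the library.

The rest of the user's view consists of the keys $\ip{c_{k,\ell}}{T}$. Equation \eqref{decode} expresses each key as a fixed function of $Y_k$, $X_{\mathbf d}$ and $W^{d_k}$. The distribution of the whole view therefore depends on the library only through $W^{d_k}$. This is property (P), and the proof of Theorem \ref{transform} is complete.

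\begin{rem}
The broadcast is uniform for every library. So an eavesdropper on the shared link who holds no cache learns nothing.
\end{rem}

\begin{exmp}
The advantage of two fields is visible already for $L=1$. Let the users be all $K=K_0^5$ words of length $5$. For two words at Hamming distance $D$, consider the following values.
\begin{center}
\begin{tabular}{|c|cccccc|}
\hline
$D$ & 0&1&2&3&4&5\\ \hline
$1-D$ in $\F_2$ & 1&0&1&0&1&0\\
$1-D+\binom D2$ in $\F_3$ & 1&0&0&1&0&0\\[1pt] \hline
\end{tabular}
\end{center}
The first is a sum of $5$ terms that each read one letter of $k$. It can therefore be written as $\ip{u_k}{v_j}$ in dimension $5K_0$. The second is a sum of $10$ terms that each read two letters, so it can be written as $\ip{c_k}{a_j}$ in dimension $10K_0^2$. The table verifies A1 and A2. For one-bit files we get
\begin{align*}
M\leq5NK^{1/5}+2,\qquad R\leq20K^{2/5}.
\end{align*}
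For fixed $N$, the left side of \eqref{linbound} is then $O(K^{4/5})$. So no linear scheme has these parameters when $K$ is large. Here each bit of a file pays for a whole vector in the cache and in the broadcast. Lemma \ref{key} spreads this cost over many bits.
\end{exmp}

\begin{table*}[tp]
\caption{Secretive schemes as $K\to\infty$, for any $N$. The constants $\eps>0$ and $0<\alpha<1/2$ are fixed, and implied constants may depend on them.}
\label{comp}
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|c|c|}
\hline
Scheme & Linear & Memory $M/N$ & Rate $R$ & File size $B$ (bits)\\ \hline\hline
Ravindrakumar et al.\ \cite{RPKP} & yes & $O(1)$ & $O(1)$ & $2^{\Theta(K)}$\\ \hline
\cite{MR} with the graphs of \cite{Fischer} & yes & $O(1)$ & $O(1)$ & $K^{O(\log\log K)}$\\ \hline
\cite{MR} with the graphs of \cite{AMS,STD} & yes & $O(1)$ & $K^{\eps}$ & $O(K\log K)$\\ \hline
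Theorem \ref{main}(a) & no & $(\log K)^{O(1)}$ & $(\log K)^{O(1)}$ & $K^{\eps}$\\ \hline
Theorem \ref{main}(b) & no & $2^{O((\log\log K)^3)}$ & $2^{O((\log\log K)^3)}$ & $K^{1/\log\log K}$\\ \hline
Theorem \ref{main}(b) & no & $2^{(\log K)^{\alpha+o(1)}}$ & $2^{(\log K)^{\alpha+o(1)}}$ & $2^{(\log K)^{1-\alpha}}$\\ \hline
Theorem \ref{main}(c), following \cite{LVW} & no & $2^{O(\sqrt{\log K\log\log K})}$ & $2^{O(\sqrt{\log K\log\log K})}$ & $1$\\ \hline
\end{tabular}
\end{table*}

\section{Performance Comparison}
\label{sec6}
Table \ref{comp} places our schemes beside the earlier ones. Compared with its third row, Theorem \ref{main}(a) spends a polylogarithmic factor in memory. In return, the rate falls from polynomial to polylogarithmic, and the file size falls from about $K$ to $K^{\eps}$. We now prove the bound showing that, for fixed $N$ and $\eps<1/2$, no linear scheme can do this.

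\begin{IEEEproof}[Proof of Theorem \ref{linear}]
Work in the space of linear forms in the files and the randomness. Let $U_k$ be the span of the forms cached by user $k$, and let $\omega$ be the form giving the first symbol of $W^1$. For $\mathcal D\subseteq[K]$, let $G_{\mathcal D}$ be the span of the broadcast when the users in $\mathcal D$ ask for $W^1$ and the others ask for $W^2$.

A linear form of a uniform vector is determined by other forms if it lies in their span, and it is uniform and independent of them otherwise. So \eqref{corr} and \eqref{sec} give
\begin{align}\label{span}
\omega\in U_k+G_{\mathcal D}\iff k\in\mathcal D .
\end{align}

Let $\sigma=\lfloor(M+R)f\rfloor$, which bounds $\dim(U_k+G_{\mathcal D})$, and let $m=\sigma+\lceil\log K\rceil+1$. Choose a uniformly random linear map $\pi$ from the space of forms to $\F_q^m$. If $k\in\mathcal D$, then $\pi\omega\in\pi U_k+\pi G_{\mathcal D}$ always. If $k\notin\mathcal D$, this happens with probability at most $q^{\sigma-m}\leq1/(2K)$. Hence there is one map $\pi$ and at least $2^{K-1}$ sets $\mathcal D$ for which \eqref{span} remains true, for every $k$, after $\pi$ is applied.

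Each of these sets is determined by the subspace $\pi G_{\mathcal D}$ of $\F_q^m$, which is spanned by $\lfloor Rf\rfloor$ vectors. Therefore $2^{K-1}\leq q^{mRf}=2^{mRB}$. Finally, $f\leq B$ gives $m\leq(M+R)B+\log K+2$.
\end{IEEEproof}

\section{Conclusion}
\label{sec7}
For a fixed number of files, secrecy forces every linear caching scheme with polylogarithmic overhead to use files of at least $K^{1/2-o(1)}$ bits. We have shown that this is a limit of linear coding and not of the problem. By combining a small PDA with matching vectors over $\F_2$ and $\F_3$, we obtain polylogarithmic overhead with files of $K^{\eps}$ bits, for every fixed $\eps>0$ and any number of files. The same construction amortizes CDS for all predicates at secret length $2^{\eps\kappa}$.

We have no matching lower bound on the file size of nonlinear schemes. In particular, we do not know whether the overhead and the file size can both be polylogarithmic. By the proof of Corollary \ref{cds}, that would give classical CDS protocols with polynomial communication for every predicate.

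\end{document}
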